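\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbf{P}}
\def\G{\mathbf{G}}
\def\Q{\mathbf{Q}}
\def\U{\mathbf{U}}
\def\B{\mathbf{B}}
\def\A{\mathbf{A}}
\def\C{\mathbf{C}}
\def\St{\mathbf{S}}
\def\M{\mathcal{M}}
\def\ii{\mathrm{i}}
\def\re{\mathrm{Re}\,}
\def\im{\mathrm{Im}\,}
\def\vol{\mathrm{vol}}

\title{\bf Optimal convex coverings of robust stability regions
and fixed-order controller design in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a plant with one input or one output, fixed-order controller design is a search for a
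stable member of an affine family of polynomials of degree $n$. The feasible set is nonconvex
and the exact problem is NP-hard. We show that any fixed tolerance on the decay rate makes it
solvable in quasi-polynomial time. For $R>1$ we construct
$n^{(1/2+o(1))\log n/\log R}$ polyhedra which lie in the robust stability region and together
contain every controller whose closed-loop poles have modulus less than $1/R$. The number of
design variables is arbitrary, no gain bound is needed, and the uncertainty may range over
a polytope of any dimension. This gives a quasi-polynomial approximation scheme for the best
robust decay rate. A quasi-polynomial covering also exists for polynomial uncertainty in a
fixed semialgebraic set. We then prove two matching lower bounds. No covering by convex sets
improves the constant $1/2$. Under the Exponential Time Hypothesis, no algorithm of any kind
improves the exponent $\log n/\log R$ by more than an absolute constant factor.
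\end{abstract}

\begin{center}
\small
{\bf Keywords}: fixed-order controller design, robust stability, inner approximation,
root radius, linear programming, computational complexity.
\end{center}

\section{Introduction}

When a linear plant has a single input or a single output, its closed-loop characteristic
polynomial is an affine function of the controller coefficients. Designing a controller
of prescribed order or structure therefore means intersecting an affine space with the set of
stable polynomials. This set is not convex in degree $n\geq3$, and the intersection may be
disconnected. If the plant is uncertain, the same coefficients must in addition work
for every value of the uncertain parameters.

A standard remedy is to replace the stability region by a {\it convex inner approximation},
such as an ellipsoid \cite{hpas03} or a linear matrix inequality (LMI) region built around
a central polynomial \cite{hsk03,kkl07,ah11}; see also \cite{hlo11}. The design problem becomes
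convex, but its infeasibility says nothing about the original problem, and success depends on
the choice of the centre. Henrion and Lasserre \cite{hl12} gave a hierarchy of inner
approximations which converges in volume to the robust stability region. Their sets are nonconvex
in general, convergence is lost when convexity is imposed, and they leave open the tradeoff between
tightness and size. Malik, Darbha and Bhattacharyya \cite{mdb08} use the Hermite--Biehler
theorem to fill the region with a union of polyhedra, indexed by tuples of frequencies whose
length grows linearly with $n$.

Exact methods are expensive. Quantifier elimination \cite{abj75,bpr06} takes time
exponential in the number of design variables. The smallest root radius in an affine family can be
computed efficiently when the family has codimension one \cite{bgmo12}, and structural
results are known in higher codimension \cite{eggo17}. Static output feedback with gain bounds
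is NP-hard \cite{bt97}. Recent preprints remove the gain bounds \cite{l26,acnt26,bs26,liu26},
and \cite{acnt26} proves strong NP-hardness for a single output. To our knowledge, no method
was known to find a stabilizing controller in time subexponential in $n$, even without uncertainty
and under the promise that some controller puts all poles in the disk of radius $1/2$.

In this paper we determine the tradeoff between tightness and size for unions of convex
inner approximations, and the complexity of the corresponding design problem. We work in discrete time
and measure conservatism by the loss in decay rate. Let $\P$ be the set of robustly stabilizing
controllers, and let $\P_R$, $R>1$, be the set of those which keep all poles in the open disk of
radius $1/R$. We construct polyhedra $\G_c$ with two properties:
\begin{enumerate}
\item They lose at most a factor $R$ in decay rate, that is, $\P_R\subset\bigcup_c\G_c\subset\P$;
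\item For fixed $R$ each is described by a linear program (LP) of polynomial size, and there are
at most $n^{(1/2+o(1))\log n/\log R}$ of them.
\end{enumerate}

More precisely, the index $c$ runs through an explicit list of polynomial multipliers which
play the role of central polynomials. The list depends only on $n$ and $R$. It does not
depend on the plant, on the controller structure or on the polytope of uncertainty
(Theorems \ref{thcover} and \ref{thdesign}). It follows that the best robust decay rate can be
approximated within any fixed factor larger than one in quasi-polynomial time, and within a factor $n^\alpha$
in polynomial time for every fixed $\alpha>0$. For polynomial dependence on parameters in a fixed
semialgebraic set, which is the uncertainty model of \cite{hl12}, we obtain $n^{O(\log n)}$
polyhedra (Theorem \ref{thsemi}).

The quasi-polynomial bound is intrinsic to the problem. Any family of convex sets with the first
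property must have $n^{(1/2-o(1))\log n/\log R}$ members in the worst case (Theorem \ref{thnumber}).
Moreover, under the Exponential Time Hypothesis, every algorithm which distinguishes
$\P_R\neq\emptyset$ from $\P=\emptyset$ needs time $n^{\Omega(\log n/\log R)}$, already
for single-input static output feedback without uncertainty (Theorem \ref{thhard}).

Several ingredients are borrowed. That a convex family of stable polynomials has a common
positive real multiplier is due to Anderson et al.\ \cite{adkkm90}; see also
\cite{rm94}. That a zero-free polynomial is approximately determined on a smaller disk by
$O(\log n)$ Taylor coefficients of its logarithm is the basis of Barvinok's interpolation method
\cite{b16}. Power sums were used to build small covers of probability distributions in \cite{dp15},
and our count is of the kind used for the metric entropy of analytic functions \cite{kt59}.
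In the hardness proof, the grouping of Boolean variables into blocks is standard, see e.g.\
\cite{pw10}, and integer branches of the logarithm are familiar from interpolation by units \cite{v85}.

The paper is organized as follows. Section \ref{problem} states the problems.
Section \ref{hierarchy} constructs the inner approximations and the design algorithms.
Section \ref{control} describes the control problems covered and states the lower bounds.
All proofs are gathered in the appendix.

\section{Problem statement}\label{problem}

Logarithms are natural unless a base is shown, $\ii$ is the imaginary unit, and $n\geq2$. Consider
\[
p(x,u;z)=z^n+p_1(x,u)z^{n-1}+\cdots+p_n(x,u),
\]
where the real coefficients $p_k$ are affine in the design variable $x$. This variable belongs to a nonempty
polyhedron $\B\subset\R^m$, possibly $\R^m$ itself. The parameter $u$ belongs to a nonempty compact set
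$\U\subset\R^\ell$. The robust decay rate of $x$ is
\[
\rho(x):=\max_{u\in\U}\,\max\{|\lambda|\::\:p(x,u;\lambda)=0\}.
\]
It is convenient to use the reversed polynomial $q(x,u;z):=z^np(x,u;1/z)$. Let $\mathcal{P}_n$ be the
affine space of real polynomials $q$ of degree at most $n$ with $q(0)=1$. For $R\geq1$ let
\begin{align*}
\St_R&:=\{q\in\mathcal{P}_n\::\:q(z)\neq0\mbox{ for }|z|\leq R\},\\
\P_R&:=\{x\in\B\::\:\forall u\in\U,\ q(x,u;\cdot)\in\St_R\}=\{x\in\B\::\:\rho(x)<1/R\}.
\end{align*}
Thus $\St:=\St_1$ is the open Schur stability region and $\P:=\P_1$ is the robust stability region.

We consider two uncertainty models. In the {\it polytopic} model, $p$ is affine in $u$ and $\U$ is a
polytope of any dimension. It is part of the input, and is given either by vertices or by
inequalities. The {\it nominal} case is that of a single point. In the {\it semialgebraic} model, $p$ is a
polynomial of fixed degree $d_u$ in $u$, and $\U$ is a fixed compact semialgebraic set whose connected
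components have nonempty interior.

In statements about running time, $R$ and the input data are rational, and $L\geq n$ denotes their
total bit length. Algorithms are deterministic and time is counted in bit operations.

\begin{problem}{\bf (Convex Covering)}\label{pcover}
Given $R>1$, find as few convex subsets of $\P$ as possible whose union contains $\P_R$.
\end{problem}

\begin{problem}{\bf (Design with a Margin)}\label{pdesign}
Given $R>1$, either return a point of $\P$ or report correctly that $\P_R$ is empty.
\end{problem}

\begin{problem}{\bf (Best Decay Rate)}\label{prate}
Find $x\in\B$ such that $\rho(x)$ is within a prescribed factor of $\rho^*:=\inf_{\B}\rho$.
\end{problem}

\section{A hierarchy of polyhedral inner approximations}\label{hierarchy}

\subsection{Multipliers}

Let $R>1$ and $0<\varepsilon\leq1/2$. Put $A:=(n+4)/(R-1)$, let $K$ be the least positive integer
with $AR^{-K}\leq\varepsilon/8$, and let
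\[
\eta:=\frac{\varepsilon}{8K},\qquad J:=\lceil8A\rceil+\lceil\log_2(8/\varepsilon)\rceil.
\]
Define $\M(R,\varepsilon)$ as the finite set of polynomials
\begin{equation}\label{mult}
c=\sum_{j=0}^J\frac{(-g)^j}{j!},\quad\mbox{where}\quad
g(z)=\sum_{k=1}^Kg_kz^k,\quad g_k\in\eta\Z,\quad|g_k|\leq(n+4)R^{-k}.
\end{equation}
Call a power series $f(z)=\sum_{k\geq1}f_kz^k$ {\it admissible} if its coefficients are real and
$|f_k|\leq(n+4)R^{-k}$ for all $k$.

\begin{lemma}\label{lnet}
For every admissible $f$ there is $c\in\M(R,\varepsilon)$ such that $|ce^f-1|\leq\varepsilon$
on the closed unit disk. Moreover, with $W:=16K(n+4)/\varepsilon$,
\begin{equation}\label{count}
\log|\M(R,\varepsilon)|\leq\frac{\frac12\log^2W+2}{\log R}.
\end{equation}
\end{lemma}
The proof is in \S\ref{proof-lnet}.

\subsection{Polytopes of stable polynomials}

From now on we write
\[
\kappa:=\frac{R-1}{R+1},\qquad\M_R:=\M(R,\kappa^2/2).
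\]
With the corresponding $K$ and $J$, let $E:=\lceil16(n+KJ)/\kappa^2\rceil$, and consider the following
rational points of the unit circle:
\[
\mathbf{Z}:=\left\{\pm\frac{E+\ii j}{E-\ii j}\::\:j\in\Z,\ |j|\leq E\right\}.
\]
To each $c\in\M_R$ we attach the set
\begin{equation}\label{polytope}
\Q_c:=\left\{q\in\mathcal{P}_n\::\:\frac{\kappa}{2}\leq\re\big(q(\zeta)c(\zeta)\big)\leq\frac{2}{\kappa}
\quad\forall\zeta\in\mathbf{Z}\right\}.
\end{equation}
It is defined by finitely many linear inequalities in the coefficients of $q$, and it may be empty.

\subsection{Covering and convergence}

The next lemma is a quantitative form of the common multiplier principle of \cite{adkkm90}.
Its bounds do not depend on the family $\C$.

\begin{lemma}\label{lphase}
For every compact convex set $\C\subset\St_R$ there is an admissible $f$ such that
\[
\re(qe^{-f})\geq\kappa\quad\mbox{and}\quad|qe^{-f}|\leq1/\kappa
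\]
on the closed unit disk, for all $q\in\C$.
\end{lemma}
The proof is in \S\ref{proof-lphase}. Together, the two lemmas give our first main result.

\begin{theorem}\label{thcover}
Let $R>1$. Then:

{\rm (a)} $\Q_c\subset\St$ for every $c\in\M_R$;

{\rm (b)} every compact convex subset of $\St_R$ is contained in a single $\Q_c$;

{\rm (c)} $\log|\M_R|=O(\log^2(n/\kappa)/\log R)$ with an absolute constant, and for fixed $R$, as $n\to\infty$,
\[
\log|\M_R|\leq\frac{\log^2n}{2\log R}+O(\log n\,\log\log n).
\]
\end{theorem}
The proof is in \S\ref{proof-thcover}. Part (b) concerns whole convex families and not only
individual polynomials. This is why robustness requires no additional pieces. In the polytopic model define
\[
\G_c:=\{x\in\B\::\:\forall u\in\U,\ q(x,u;\cdot)\in\Q_c\}.
\]

\begin{theorem}\label{thdesign}
In the polytopic model,
\[
\P_R\ \subset\bigcup_{c\in\M_R}\G_c\ \subset\ \P.
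\]
Each $\G_c$ is the projection of a rational polyhedron computable in time $(L/\kappa)^{O(1)}$.
Hence Problem \ref{pdesign} can be solved in time $|\M_R|\,(L/\kappa)^{O(1)}$. For fixed $R$ this is at most
\[
n^{(1/2+o(1))\log n/\log R}\,L^{O(1)}.
\]
\end{theorem}
The proof is in \S\ref{proof-thdesign}. The corollaries of this section are proved in \S\ref{proof-coro}.
The first one shows that the three requirements of \cite{hl12}, namely convergence, nesting and
convexity, are compatible once convexity is asked of each piece.

\begin{corollary}\label{cnest}
In the polytopic model, let $\bar\G_d$ be the union of the sets $\G_c$ obtained for $R=1+1/j$,
$j=1,\ldots,d$. Then $\bar\G_d$ is a union of $\exp(O(d\log^2(nd)))$ polyhedra, and
\[
\P_{1+1/d}\subset\bar\G_d\subset\bar\G_{d+1},\qquad\bigcup_{d\geq1}\bar\G_d=\P.
\]
In particular $\vol(\P\setminus\bar\G_d)\to0$ if $\P$ is bounded.
\end{corollary}

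\subsection{Optimizing the decay rate}

\begin{corollary}\label{crate}
In the polytopic model, a point $x\in\B$ with $\rho(x)\leq R^2\rho^*$ can be computed in time
$|\M_R|\,(L/\kappa)^{O(1)}$. In particular Problem \ref{prate} can be solved

{\rm (a)} within a factor $1+\delta$, $0<\delta\leq1$, in time $\exp(O(\delta^{-1}\log^2(n/\delta)))\,L^{O(1)}$;

{\rm (b)} within a factor $n^\alpha$ in polynomial time, for every fixed $\alpha>0$.
\end{corollary}

\subsection{Optimizing closed-loop performance}

In the nominal case, let $N(x;z)/q(x;z)$ be a closed-loop transfer function written in the delay variable $z$,
where $N$ is a vector of polynomials in $z$ which is affine in $x$. Let $\|\cdot\|$ be either the $H_2$ or the $H_\infty$
norm on the unit disk. For $c\in\M(R,\varepsilon)$ consider the convex problem
\begin{equation}\label{perf}
\gamma_c:=\inf\{\|N(x;\cdot)c\|\::\:x\in\B,\ \|q(x;\cdot)c-1\|_\infty\leq\varepsilon\}.
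\end{equation}
By the bounded real lemma this is an LMI problem.

\begin{corollary}\label{cperf}
Every $x$ feasible for (\ref{perf}) belongs to $\P$ and satisfies $\|N/q\|\leq\|Nc\|/(1-\varepsilon)$. Moreover
\[
\min_{c\in\M(R,\varepsilon)}\gamma_c\leq(1+\varepsilon)\inf_{x\in\P_R}\|N(x;\cdot)/q(x;\cdot)\|.
\]
\end{corollary}
So for fixed $R$ and $\varepsilon$, quasi-polynomially many LMI problems suffice to compete with
every controller of the given structure whose decay rate is below $1/R$.

\subsection{Semialgebraic uncertainty}

When $p$ is nonlinear in $u$, the family $\{q(x,u;\cdot):u\in\U\}$ need not have a stable convex hull,
and one multiplier is no longer enough. However, it can be enclosed in a bounded number of stable polytopes.
Let $v(u)$ be the vector of nonconstant monomials of degree at most $d_u$.

\begin{lemma}\label{lthick}
Let $\U$ be compact, connected and semialgebraic with nonempty interior, and let $1<r<R$. There is $\Delta>0$,
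depending only on $\U,d_u,r,R$, with the following property. If $w\mapsto\tilde q(w;\cdot)\in\mathcal{P}_n$ is affine
and maps $v(\U)$ into $\St_R$, then it maps every point within $\ell_\infty$-distance $\Delta$ of $v(\U)$ into $\St_r$.
\end{lemma}
Note that $\Delta$ depends neither on $n$ nor on the size of the coefficients.

\begin{theorem}\label{thsemi}
In the semialgebraic model, fix a rational $R>1$. There is a constant $C=C(\U,d_u,R)$ such that one can compute,
in time $n^{C\log n}L^{O(1)}$, at most $n^{C\log n}$ polyhedra of polynomial bit size which are contained in $\P$ and cover $\P_R$.
Problem \ref{pdesign} can be solved within the same time bound.
\end{theorem}
Both statements are proved in \S\ref{proof-thsemi}.

\subsection{Example}

The polynomials $q_\pm(z)=(1\pm z/2)^n$ both have decay rate $1/2$. At $z=\ii$ their phases, continued from the origin, differ by
$2n\arctan(1/2)$, which exceeds $\pi$ for $n\geq4$. Hence $q_+/q_-$ is negative somewhere in the unit disk, and no
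convex inner approximation of $\St$ contains both. On the other hand,
\[
\log q_\pm(z)=\pm\frac n2z-\frac n8z^2\pm\frac n{24}z^3-\cdots,
\]
and the terms of degree greater than $\log_2n+O(1)$ have a small sum on the unit disk. Rounding the $k$-th coefficient
takes about $\log_2n-k$ bits. So a suitable multiplier is specified by about $\frac12\log_2^2n$ bits,
although $\St$ has dimension $n$.

\section{Geometry and complexity of control problems}\label{control}

We first list some design problems to which Section \ref{hierarchy} applies. Then we show that
neither the number of pieces nor the running time can be substantially reduced.

\subsection{Affine families}\label{families}

For a strictly proper scalar plant $b/a$ and a proper controller $b_c/a_c$ of fixed order, with $a$ and $a_c$ monic,
the closed-loop polynomial is $p=aa_c+bb_c$. It is monic, affine in the controller coefficients and affine
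in the plant coefficients. So interval and polytopic plants fit the polytopic model. Linear structural
constraints on the controller are absorbed in $\B$.

For single-input static output feedback with state matrix $F$, input vector $b$ and output matrix $H$,
\[
p(x;z)=\det(zI-F-bx^TH)=\det(zI-F)-x^TH\,\mathrm{adj}(zI-F)\,b.
\]
Conversely, every nominal affine family has this form, as one sees by taking $(F,b)$ in companion form.
Single-output plants are handled by transposition.

\subsection{The number of convex pieces}

Let $\mathcal{N}(n,R)$ be the least number of convex subsets of $\St$ whose union contains $\St_R$. This is
the optimum of Problem \ref{pcover} for the nominal family of all monic polynomials. The convex sets are arbitrary.

\begin{theorem}\label{thnumber}
For fixed $R>1$, as $n\to\infty$,
\[
\log\mathcal{N}(n,R)=\frac{\log^2n}{2\log R}+O(\log n\,\log\log n).
\]
\end{theorem}
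The proof is in \S\ref{proof-thnumber}. To leading order in the exponent, nothing is gained by using LMI sets or
convex polynomial superlevel sets in place of the polytopes (\ref{polytope}).

\subsection{The running time}

Theorem \ref{thnumber} does not exclude faster algorithms which avoid coverings. To exclude them we use the
Exponential Time Hypothesis (ETH). For a 3-CNF formula, let $s$ be the number of variables plus twice the number
of clauses. By the sparsification lemma \cite{ipz01}, ETH is equivalent to the existence of $c_0>0$ such that no
algorithm decides satisfiability in time $O(2^{c_0s})$. The following reduction is unconditional.

\begin{lemma}\label{lreduction}
Let a 3-CNF formula, a rational $R>1$ and positive integers $b,K,\Gamma$ be given, with
\begin{equation}\label{gamma}
bK\geq s,\qquad\Gamma\geq\max\left\{112,\ 2^b,\ 6K,\ R^{24K},\ \frac1{R-1}\right\}.
\end{equation}
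In time polynomial in $\Gamma$ and in the bit length of $R$, one can construct a nominal rational affine family of degree
$n=\Gamma^{17}$, with $\B=\R^m$, such that $\P_R\neq\emptyset$ if the formula is satisfiable and $\P=\emptyset$ otherwise.
\end{lemma}
The proof is in \S\ref{proof-lreduction}. The idea is that if $q$ equals one at both ends of a short segment, then $\log q$ changes
by an integer multiple of $2\pi\ii$ along it. If $q$ has no zeros nearby, then $\log q$ is almost linear on the segment.
Any periodic function of that integer, with moderate period, is then close to a {\it linear} function of $q$.
A polynomial with margin $R$ has room for a constant times $\log n/\log R$ such integers, each with a constant times $\log n$ bits.

\begin{theorem}\label{thhard}
Assume ETH, and consider nominal families with $\B=\R^m$. Then:

{\rm (a)} there is $c_1>0$, independent of $R$, such that for no fixed rational $R>1$ can Problem \ref{pdesign}
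be solved in time $n^{c_1\log n/\log R}L^{O(1)}$;

{\rm (b)} if $R=R(n)>1$ and $\log R(n)=o(\log n)$, then Problem \ref{pdesign} cannot be solved in polynomial time.
\end{theorem}
The proof is in \S\ref{proof-thhard}. A solution of Problem \ref{prate} within a factor $R$, followed by a stability test,
solves Problem \ref{pdesign}. So under ETH the quasi-polynomial dependence on $n$ in Corollary \ref{crate}(a) is necessary,
and the factor $n^\alpha$ in Corollary \ref{crate}(b) cannot be replaced by $n^{o(1)}$.

\section{Conclusion}

If a factor $R$ may be lost in the decay rate, the robust stability region of an affine family can be replaced
by quasi-polynomially many polyhedra, taken from a list of multipliers which is the same for all plants.
The leading term in the exponent of this number is exact. Under ETH, solving one LP per multiplier is an optimal
design algorithm up to a constant factor in the exponent.

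These are worst-case asymptotic results. The list (\ref{mult}) is too long to enumerate as it stands for margins close to one,
and we report no numerical experiments. It would be useful to have a branch-and-bound version which branches only on the
$O(\log n)$ coefficients of $g$.

Two questions remain open here. The algorithms need $p$ to be affine in $x$, which in general fails when the controller has both
several inputs and several outputs. And while Theorem \ref{thhard} applies to single-input static output feedback,
we do not know whether the special families $aa_c+bb_c$ with unconstrained coefficients admit a faster method.

\section{Appendix}

\subsection{Three elementary facts}

For $q\in\St_R$ and $|z|\leq R$, put $\log q(z):=\int_0^zq'/q$. This function is jointly continuous in $(q,z)$.
It is analytic in $z$, has real Taylor coefficients and vanishes at $0$.

\medskip\noindent
(F1) {\it The $k$-th Taylor coefficient of $\log q$ has modulus at most $nR^{-k}$.}
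Indeed, $q=\prod_{j=1}^n(1-\lambda_jz)$ with $|\lambda_j|<1/R$, and the coefficient is $-\frac1k\sum_j\lambda_j^k$.

\medskip\noindent
(F2) {\it If the segment between $q_1$ and $q_2$ lies in $\St_R$, then $|\im(\log q_1-\log q_2)|<\pi$ for $|z|\leq R$.}
Otherwise, by continuity, $q_1/q_2$ is negative at some point of the disk, and a convex combination of $q_1$ and $q_2$ vanishes there.

\medskip\noindent
(F3) {\it If $g=\sum_{k\geq1}g_kz^k$ has real coefficients, and is analytic with $|\im g|\leq a$ for $|z|<R$, then $|g_k|\leq2aR^{-k}$.}
This follows from $g_kr^k=\frac1\pi\int_0^{2\pi}\im g(re^{\ii\theta})\sin k\theta\,d\theta$ by letting $r\to R$.

\subsection{Proof of Lemma \ref{lnet}}\label{proof-lnet}

\begin{proof}
For $k\leq K$, round $f_k$ towards zero to a number $g_k\in\eta\Z$, and let $g$ and $c$ be as in (\ref{mult}).
On the closed unit disk, $|f|\leq A$, $|g|\leq A$ and
\[
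|f-g|\leq K\eta+AR^{-K}\leq\varepsilon/4.
\]
Hence $|e^{f-g}-1|\leq\varepsilon/2$. Since $J+1\geq8A\geq e^2A$,
\[
|ce^f-e^{f-g}|\leq e^{2A}\frac{A^{J+1}}{(J+1)!}\leq e^{2A}\left(\frac{eA}{J+1}\right)^{J+1}\leq e^{2A-J-1}\leq\varepsilon/8.
\]
This proves the first claim.

There are at most $1+WR^{-k}$ choices for $g_k$. Therefore
\[
\log|\M(R,\varepsilon)|\leq\int_0^\infty\log(1+WR^{-t})\,dt=\frac1{\log R}\int_0^W\frac{\log(1+y)}{y}\,dy.
\]
Using $\log(1+y)\leq y$ on $[0,1]$ and $\log(1+y)\leq\log y+1/y$ on $[1,W]$ gives (\ref{count}).
\end{proof}

\subsection{Proof of Lemma \ref{lphase}}\label{proof-lphase}

\begin{proof}
We may assume that $\C$ is nonempty. Fix $q_0\in\C$, put $\theta_q:=\im(\log q-\log q_0)$, and for $|z|=R$ define
\[
\phi(z):=\frac12\Big(\max_{q\in\C}\theta_q(z)+\min_{q\in\C}\theta_q(z)\Big).
\]
The function $\phi$ is continuous because $\C$ is compact, and $\phi(\bar z)=-\phi(z)$. By (F2),
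$|\theta_q-\phi|\leq\pi/2$ for every $q\in\C$. Taking $q=q_0$ gives $|\phi|\leq\pi/2$.

Since $\phi$ is odd in the angle, its harmonic extension to $|z|<R$ is $\im g$ for a series
$g=\sum_{k\geq1}g_kz^k$ with real coefficients. By (F3), $|g_k|\leq\pi R^{-k}$. So by (F1),
$f:=\log q_0+g$ is admissible.

Let $q\in\C$. The maximum principle gives $|\im(\log q-f)|\leq\pi/2$ for $|z|<R$. Thus $\psi:=qe^{-f}$ has nonnegative
real part in this disk, and $\psi(0)=1$. By the Herglotz representation, $\psi$ is an average of the functions
$(\xi+z)/(\xi-z)$, $|\xi|=R$, with respect to a probability measure. For $|z|\leq1$ each of these functions has real part at least
$\kappa$ and modulus at most $1/\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thcover}}\label{proof-thcover}

\begin{proof}
(a) Let $q\in\Q_c$. The function $T(\theta):=\re(qc)(e^{\ii\theta})$ is a trigonometric polynomial of degree at most $n+KJ$.
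The arguments of the points of $\mathbf Z$ are $2\arctan(j/E)$ and $\pi+2\arctan(j/E)$, so every angle is within $1/E$
of one of them. By Bernstein's inequality $\|T'\|_\infty\leq(n+KJ)\|T\|_\infty$, every value of $T$ is within
$\kappa^2\|T\|_\infty/16$ of the interval $[\kappa/2,2/\kappa]$. This gives first $\|T\|_\infty\leq4/\kappa$, and then
$T\geq\kappa/4$. By the minimum principle, $\re(qc)>0$ on the closed unit disk. Hence $q\in\St$.

(b) Take $f$ from Lemma \ref{lphase}, and then $c$ from Lemma \ref{lnet} with $\varepsilon=\kappa^2/2$. For every $q$ in
the given set and $|z|\leq1$,
\[
|qc-qe^{-f}|=|qe^{-f}|\,|ce^f-1|\leq\kappa/2.
\]
Hence $\kappa/2\leq\re(qc)\leq1/\kappa+\kappa/2\leq2/\kappa$, and $q\in\Q_c$.

(c) Since $\log R\geq\kappa$ and $A\leq(n+4)/\kappa$, we have $K=O(\kappa^{-1}\log(n/\kappa))$, and so
$\log W=O(\log(n/\kappa))$. For fixed $R$ we have $K=O(\log n)$ and $\log W=\log n+O(\log\log n)$.
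Both bounds now follow from (\ref{count}).
\end{proof}

\subsection{Proof of Theorem \ref{thdesign}}\label{proof-thdesign}

\begin{proof}
Theorem \ref{thcover}(a) gives $\G_c\subset\P$. If $x\in\P_R$, then $\{q(x,u;\cdot):u\in\U\}$ is a compact convex
subset of $\St_R$. By Theorem \ref{thcover}(b), $x\in\G_c$ for some $c$.

The integers $K,J,E$ are bounded by a polynomial in $n/\kappa$. Hence each multiplier (\ref{mult}), and the rational
inequalities (\ref{polytope}) it defines, can be computed exactly in time $(L/\kappa)^{O(1)}$. After substituting $q(x,u;\cdot)$,
each inequality reads $\alpha(x)+\beta(x)^Tu\geq0$ with $\alpha$ and $\beta$ affine. If $\U$ is given by vertices, we impose
it at the vertices. If $\U=\{u:Hu\leq h\}$, then by LP duality it holds on $\U$ if and only if
\[
\exists\lambda\geq0:\qquad H^T\lambda=-\beta(x),\quad h^T\lambda\leq\alpha(x).
\]
These conditions are linear in $(x,\lambda)$, which gives the required description of $\G_c$.

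Finally, test each $\G_c$ for feasibility with a polynomial-time LP algorithm. Any point found is in $\P$.
If none is found, then $\P_R$ is empty.
\end{proof}

\subsection{Proofs of Corollaries \ref{cnest}, \ref{crate} and \ref{cperf}}\label{proof-coro}

\begin{proof}
For Corollary \ref{cnest}, the count follows from Theorem \ref{thcover}(c) and the inclusions from Theorem \ref{thdesign}.
Every $x\in\P$ has $\rho(x)<1$, so it belongs to $\P_{1+1/d}$ for large $d$. The statement on volumes follows by monotone convergence.

For Corollary \ref{crate}, first compute
\[
\mu:=\min_{x\in\B}\,\max_{u\in\U}\,\max_k|p_k(x,u)|.
\]
As in \S\ref{proof-thdesign}, this is an LP of polynomial size. If $\mu=0$, its solution has $\rho(x)=0$ and we are done.
Otherwise $|\log\mu|\leq L^{O(1)}$. The inequality $|p_k(x,u)|\leq(n\rho(x))^k$ and Cauchy's root bound give
\[
\min\{1,\mu\}/n\leq\rho^*\leq1+\mu.
\]
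So the integer $j^*$ with $R^{j^*-2}\leq\rho^*<R^{j^*-1}$ lies in a known range $|j|\leq(L/\kappa)^{O(1)}$.
For each $j$ in this range, run the algorithm of Theorem \ref{thdesign} on $q(x,u;R^{-j}z)$, whose decay rate is $R^{-j}\rho(x)$.
Any point returned satisfies $\rho(x)<R^j$, and a point must be returned for $j=j^*$. The point returned for the
smallest successful $j$ therefore has $\rho(x)<R^{j^*}\leq R^2\rho^*$.

For (a), take $R=1+1/\lceil3/\delta\rceil$. For (b), take $R=\lfloor n^{\alpha/2}\rfloor$ when this is at least $2$.
Then $\kappa\geq1/3$ and $|\M_R|\leq n^{O(1/\alpha)}$. The finitely many remaining values of $n$ are covered by (a).

For Corollary \ref{cperf}, feasibility gives $1-\varepsilon\leq|qc|\leq1+\varepsilon$ on the closed unit disk.
So $x\in\P$ and $(1-\varepsilon)\|N/q\|\leq\|Nc\|\leq(1+\varepsilon)\|N/q\|$. If $x\in\P_R$, then $\log q(x;\cdot)$ is
admissible by (F1), and Lemma \ref{lnet} shows that $x$ is feasible for some $c$.
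\end{proof}

\subsection{Proofs of Lemma \ref{lthick} and Theorem \ref{thsemi}}\label{proof-thsemi}

\begin{proof}
We start with the lemma. The number of connected components is uniformly bounded in a semialgebraic family of sets
\cite[\S9.3]{bcr98}. So there is $\beta=\beta(\U,d_u)$ such that $\{u\in\U:a(u)=0\}$ has at most $\beta$ components
for every real polynomial $a$ of degree at most $d_u$. Since $\U$ has nonempty interior, there is also
$C_0=C_0(\U,d_u)$ such that
\begin{equation}\label{norms}
\sum_\alpha|a_\alpha|\leq C_0\max_\U|a|
\end{equation}
for every complex polynomial $a=\sum_\alpha a_\alpha u^\alpha$ of degree at most $d_u$.

Write $q_u:=\tilde q(v(u);\cdot)$ and fix $|z|\leq R$. The function $\theta(u):=\im\log q_u(z)$ is continuous, so $\theta(\U)$ is an
interval. The set where $\theta\in\pi\Z$ is the zero set in $\U$ of the polynomial $u\mapsto\im q_u(z)$, and $\theta$ is constant on
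each of its components. So $\theta(\U)$ contains at most $\beta$ multiples of $\pi$, and its length is at most $(\beta+1)\pi$.

This holds for every $|z|\leq R$. Applying (F3) to $\log q_u-\log q_{u'}$, we obtain, for all $u,u'\in\U$ and $|z|\leq r$,
\[
|q_u(z)|\leq C_1|q_{u'}(z)|,\qquad C_1:=\exp\frac{2(\beta+1)\pi r}{R-r}.
\]
Let $\Delta:=1/(2C_0C_1)$ and suppose that $\|w-v(u')\|_\infty\leq\Delta$. For $|z|\leq r$, inequality (\ref{norms}) applied to $u\mapsto q_u(z)$ gives
\[
|\tilde q(w;z)-q_{u'}(z)|\leq\Delta\,C_0\max_{u\in\U}|q_u(z)|\leq\tfrac12|q_{u'}(z)|.
\]
Hence $\tilde q(w;z)\neq0$, which proves the lemma.

For the theorem, fix a rational $r\in(1,R)$ and a number $\Delta$ valid for each of the finitely many components of $\U$.
Cover $v(\U)$ by rational boxes $\mathbf V_1,\ldots,\mathbf V_T$ with sides at most $\Delta$, each meeting $v(\U)$. These boxes
depend only on the fixed data. Write $q(x,u;\cdot)=\tilde q(x,v(u);\cdot)$, where $\tilde q(x,w;\cdot)\in\mathcal{P}_n$ is affine in $x$
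and affine in $w$. For $(c_1,\ldots,c_T)\in(\M_r)^T$ consider the polyhedron
\[
\{x\in\B\::\:\tilde q(x,w;\cdot)\in\Q_{c_j}\mbox{ for every vertex $w$ of $\mathbf V_j$},\ j=1,\ldots,T\},
\]
where the sets $\Q_c$ are built with $r$ in place of $R$. By convexity and Theorem \ref{thcover}(a), it lies in $\P$.

If $x\in\P_R$, the lemma shows that $\tilde q(x,\mathbf V_j;\cdot)$ is a compact convex subset of $\St_r$ for each $j$.
By Theorem \ref{thcover}(b), $x$ belongs to one of the polyhedra. There are $|\M_r|^T\leq n^{C\log n}$ of them,
and we conclude as in \S\ref{proof-thdesign}.
\end{proof}

\subsection{Proof of Theorem \ref{thnumber}}\label{proof-thnumber}

\begin{proof}
The upper bound follows from Theorem \ref{thcover}. For the lower bound, let $n$ be large, and put
$K:=\lfloor\log n/\log R\rfloor$ and $M:=\lfloor n/K^2\rfloor$. For integers $a_k$ with $0\leq a_k<MR^{-k}/7$, let
\[
q_a(z):=\prod_{k=1}^K\left(1+\frac{7a_k}{M}z^k\right)^M.
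\]
The degree is at most $MK^2\leq n$ and no factor vanishes for $|z|\leq R$. So $q_a\in\St_R$.

If $a\neq a'$ and $k$ is the first index at which they differ, then the coefficient of $z^k$ in $\log q_a-\log q_{a'}$ is
$7(a_k-a_k')$. Its modulus exceeds $2\pi$. By (F2) and (F3) on the unit disk, no convex subset of $\St$ contains both
$q_a$ and $q_{a'}$. There are at least $MR^{-k}/7$ choices for $a_k$, and therefore
\[
\log\mathcal N(n,R)\geq K\log\frac M7-\frac{K(K+1)}2\log R=\frac{\log^2n}{2\log R}-O(\log n\,\log\log n).
\]
\end{proof}

\subsection{Proof of Lemma \ref{lreduction}}\label{proof-lreduction}

\begin{proof}
We construct rational linear equations on $\mathcal{P}_n$ whose solution set $\A$ has two properties.
If $\A$ meets $\St_R$, the formula is satisfiable. If the formula is satisfiable, $\A$ meets $\St_{R^2}$.
The required family is then $\{q(Rz):q\in\A\}$, parametrized by Gaussian elimination. If $\A$ is empty, we output
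the constant family $q=1-2z$ instead. We use several times that $|e^y-1|\leq2|y|$ and $|\log(1+y)|\leq2|y|$ for $|y|\leq1/2$.

\medskip\noindent
{\it Step 1: packing the formula.}
We may assume that each clause has three literals, with repetitions allowed. Replace the clause with literals
$\xi_1,\xi_2,\xi_3\in\{0,1\}$ by the equation
\[
\xi_1+\xi_2+\xi_3+\xi'+\xi''-3=0,
\]
where $\xi',\xi''$ are new Boolean variables. This gives at most $s$ equations in $s$ Boolean variables, which are solvable
exactly when the formula is satisfiable. Pad with unused variables and equations $0=0$, and split the variables into $K$ blocks
of size $b$ and the equations into $K$ groups of size $b$.

Combine the left-hand sides in each group with weights $1,4,\ldots,4^{b-1}$. The combination vanishes only if all of them vanish,
since the first nonzero one would be divisible by $4$ and they all lie in $[-3,2]$. Put $N:=2^b\leq\Gamma$, and identify the assignments
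of block $r$ with the residues $\sigma_r$ modulo $N$. The system becomes
\begin{equation}\label{packed}
\sum_{r=1}^Ka_{lr}(\sigma_r)=0,\qquad l=1,\ldots,K,
\end{equation}
where $a_{lr}:\Z\to\Z$ has period $N$, and the constant terms are put in $a_{l1}$. Each original equation consists of five terms in $\{0,1\}$
and the constant $-3$. So $\sum_r\max|a_{lr}|\leq8(4^b-1)/3\leq3N^2$. Discrete Fourier expansion gives
\begin{equation}\label{fourier}
a_{lr}(\sigma)=\sum_{j=0}^{N-1}\hat a_{lrj}\,e^{2\pi\ii\sigma j/N},\qquad\sum_{r,j}|\hat a_{lrj}|\leq3N^3.
\end{equation}

\medskip\noindent
{\it Step 2: the affine space.}
Put
\[
M:=6K,\qquad n:=\Gamma^{17},\qquad h:=\Gamma^{-13},\qquad\gamma:=\Gamma^{-22}.
\]
The polynomial $z^M+1$ has no real root. Let $\omega_1,\ldots,\omega_{3K}$ be its roots in the upper half-plane.
Define complex-valued affine functions on $\mathcal{P}_n$ by
\begin{align*}
\Lambda_r(q)&:=q((1+h)\omega_r)-1,&&r=1,\ldots,K,\\
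\Lambda_{K+l}(q)&:=\frac1{3N^3}\sum_{r=1}^K\sum_{j=0}^{N-1}\hat a_{lrj}\,q((1+jh/N)\omega_r),&&l=1,\ldots,K,\\
D_l(q)&:=\omega_{K+l}\,q'(\omega_{K+l}),&&l=1,\ldots,2K.
\end{align*}
The $D_l$ will serve as slack variables which stability keeps bounded.

View $\Lambda_l-\gamma D_l$ as an affine function of the coefficients of $q$. Approximate each of its $n+1$ coefficients
within $2^{-n}h$ by an element of $\mathbb{Q}+\ii\mathbb{Q}$, and call the resulting function $H_l$. This takes time polynomial in $\Gamma$.
The moduli of the coefficients of any $q\in\St$ sum to at most $2^n$, so
\begin{equation}\label{round}
|H_l(q)-\Lambda_l(q)+\gamma D_l(q)|\leq h,\qquad\forall q\in\St.
\end{equation}
Let
\[
\A:=\{q\in\mathcal{P}_n\::\:z^M+1\mbox{ divides }q-1,\quad H_l(q)=0,\ l=1,\ldots,2K\}.
\]
After separating real and imaginary parts, these are rational linear equations.

\medskip\noindent
{\it Step 3: a point of $\A\cap\St_R$ solves (\ref{packed}).}
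Let $q$ be such a point and $f:=\log q$. Since $R\geq1+1/\Gamma$, the zeros of $q$ are at distance at least $1/(2\Gamma)$ from
the disk $|z|\leq1+h$. On this disk, therefore,
\[
|f'|\leq2n\Gamma,\qquad|f''|\leq4n\Gamma^2.
\]
As $q(\omega_{K+l})=1$, we have $|D_l(q)|=|f'(\omega_{K+l})|\leq2n\Gamma$. By (\ref{round}),
\begin{equation}\label{small}
|\Lambda_l(q)|\leq2\gamma n\Gamma+h\leq3\Gamma^{-4},\qquad l=1,\ldots,2K.
\end{equation}
For $r\leq K$ and $t\in[0,1]$, let $\varphi_r(t):=f((1+th)\omega_r)-f(\omega_r)$. Then
\[
\varphi_r(0)=0,\qquad e^{\varphi_r(t)}=q((1+th)\omega_r),\qquad|\varphi_r''|\leq4n\Gamma^2h^2=4\Gamma^{-7}.
\]
By (\ref{small}) with $l=r$, there is an integer $\sigma_r$ such that $|\varphi_r(1)-2\pi\ii\sigma_r|\leq6\Gamma^{-4}$.
Since $|\varphi_r(t)-t\varphi_r(1)|\leq\frac18\max|\varphi_r''|$, we get $|\varphi_r(t)-2\pi\ii\sigma_rt|\leq7\Gamma^{-4}$, and so
\[
|q((1+th)\omega_r)-e^{2\pi\ii\sigma_rt}|\leq14\Gamma^{-4},\qquad\forall t\in[0,1].
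\]
Use this at $t=j/N$, together with (\ref{fourier}) and (\ref{small}). For $l=1,\ldots,K$,
\[
\Big|\sum_{r=1}^Ka_{lr}(\sigma_r)\Big|\leq3N^3\big(|\Lambda_{K+l}(q)|+14\Gamma^{-4}\big)\leq\frac{51}{\Gamma}<1.
\]
The sum is an integer, so (\ref{packed}) holds.

\medskip\noindent
{\it Step 4: a solution of (\ref{packed}) gives a point of $\A\cap\St_{R^2}$.}
Let $\sigma_r\in\{0,\ldots,N-1\}$ solve (\ref{packed}). Put $\tau:=7\Gamma^{14}$ and
$\mathbf Y:=\{y\in\mathbb{C}^{2K}:\|y\|_\infty\leq\tau\}$. For $y\in\mathbf Y$ let
\[
d_r:=2\pi\ii\sigma_r/h\quad(r=1,\ldots,K),\qquad d_{K+l}:=y_l\quad(l=1,\ldots,2K).
\]
All these numbers have modulus at most $\tau$. Let $g=\sum_{k=1}^Mg_kz^k$ take the value $-d_r/M$ at $\omega_r$, $r\leq3K$, and the
conjugate value at $\bar\omega_r$. Its coefficients are $g_k=\frac1M\sum_{\omega^M=-1}g(\omega)\omega^{-k}$.
They are real and continuous in $y$, and $|g_k|\leq\tau/M$.

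The polynomial $w:=(1+z^M)g$ has degree at most $2M$, the moduli of its coefficients sum to at most $2\tau$, and
\[
w(0)=0,\qquad w(\omega_r)=0,\qquad\omega_rw'(\omega_r)=d_r,\qquad r=1,\ldots,3K.
\]
Let $\nu:=\lfloor n/(2M)\rfloor\geq\Gamma^{16}/4$ and
\[
q_y:=(1+w/\nu)^\nu\in\mathcal{P}_n.
\]
For $|z|\leq R^2$, condition (\ref{gamma}) gives $|w|\leq2\tau R^{4M}\leq14\Gamma^{15}\leq\nu/2$. Hence $q_y\in\St_{R^2}$.
Also $z^M+1$ divides $q_y-1$, and $D_l(q_y)=y_l$. It remains to choose $y$ so that every $H_l(q_y)$ vanishes.

The function $f:=\log q_y=\nu\log(1+w/\nu)$ satisfies $|f|\leq28\Gamma^{15}$ for $|z|\leq R^2$. Since $R^2-1-h\geq1/\Gamma$,
Cauchy's estimate gives $|f''|\leq56\Gamma^{17}$ for $|z|\leq1+h$. Moreover $f(\omega_r)=0$ and $\omega_rf'(\omega_r)=d_r$.
By Taylor's formula, for $r\leq K$ and $t\in[0,1]$,
\[
|f((1+th)\omega_r)-2\pi\ii\sigma_rt|\leq28\Gamma^{17}h^2=28\Gamma^{-9}.
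\]
So $|q_y((1+th)\omega_r)-e^{2\pi\ii\sigma_rt}|\leq56\Gamma^{-9}$. Because the $\sigma_r$ are integers which solve (\ref{packed}),
it follows from (\ref{fourier}) that $|\Lambda_l(q_y)|\leq56\Gamma^{-9}$ for all $l\leq2K$.

Define a continuous map $\Phi$ on $\mathbf Y$ by
\[
\Phi_l(y):=y_l+\gamma^{-1}H_l(q_y)=\gamma^{-1}\big(H_l(q_y)+\gamma D_l(q_y)\big).
\]
By (\ref{round}), $|\Phi_l(y)|\leq\gamma^{-1}(56\Gamma^{-9}+h)\leq57\Gamma^{13}\leq\tau$. Thus $\Phi$ maps the compact convex set
$\mathbf Y$ into itself. By Brouwer's theorem it has a fixed point $y$, and then $q_y\in\A\cap\St_{R^2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thhard}}\label{proof-thhard}

\begin{proof}
On the family of Lemma \ref{lreduction}, an algorithm for Problem \ref{pdesign} returns a point exactly when the formula is satisfiable.

(a) Fix $R$ and put $\delta:=\log_2R$. Take $b=\lceil\sqrt{s\delta}\,\rceil$, $K=\lceil\sqrt{s/\delta}\,\rceil$, and the least
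integer $\Gamma$ satisfying (\ref{gamma}). As $s\to\infty$,
\[
\log_2n=17\log_2\Gamma=(408+o(1))\sqrt{s\delta}.
\]
The time for the reduction and the length $L$ are $2^{o(s)}$, while
\[
n^{c_1\log n/\log R}=2^{c_1(\log_2n)^2/\delta}=2^{(408^2c_1+o(1))s}.
\]
An algorithm with the stated running time contradicts ETH whenever $c_1<c_0/408^2$.

(b) Fix an integer $K$, and take $b=24K\lceil s/(24K^2)\rceil$, $\Gamma=2^b$ and $R_*=2^{b/(24K)}$. For large $s$, condition
(\ref{gamma}) holds with $R_*$ in place of $R$. Also $R_*=n^{1/(408K)}\geq R(n)$, so that $\P_{R_*}\subset\P_{R(n)}$.
Apply Lemma \ref{lreduction} with $R_*$. A polynomial-time algorithm for the margin $R(n)$ then decides satisfiability in time
$O(\Gamma^a)=O(2^{as/K})$, where $a$ does not depend on $K$. Choosing $K>a/c_0$ contradicts ETH.
\end{proof}

\end{document}
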